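# The Resolution Limit of Distributional Shrinkage: Minimax Accuracy from Higher-Order Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal $X\in\mathbb R^d$ is observed as $Y=X+\sigma Z$. The distributional denoisers of Liang (2025) read a few derivatives of the density of $Y$ at the observed point, and reproduce the law of $X$ to order $\sigma^4$ or $\sigma^6$. We determine the best accuracy that any rule can obtain from $k$ such derivatives when the signal density has smoothness $\beta$. The rule may be randomized, discontinuous, and tailored to the noise.

For Gaussian noise, the minimax Hellinger error is of order
$$\Big(\frac{\sigma}{\sqrt{k+\log(1/\sigma)}}\Big)^{\beta},$$
uniformly in $k\ge1$. For fixed $k$ we find the sharp constant, which is dimension-free and stops improving at $k=\beta$. If the characteristic function of the noise has a zero, the error is of order $\sigma^\beta$, again with a sharp constant. If it decays polynomially with exponent $\alpha$, the error is of order $\sigma^{\beta+\beta\min(k,\beta)/(\alpha-k)}$ for $k<\alpha$, and is zero for $k>\alpha$. We also obtain matching rates for total variation and generalized moments.

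## 1 Introduction

Let $X,Z\in\mathbb R^d$ be independent, let $\sigma>0$ be small and known, and let
$$Y=X+\sigma Z .$$
Write $p$ and $q$ for the densities of $X$ and $Y$. Distributional denoising seeks a transformation of $Y$ whose law is close to $p$. Liang [Lia25a] analyzes the maps
$$\mathbf T_1(y)=y+\frac{\sigma^2}{2}\nabla\log q(y),\qquad 
\mathbf T_2(y)=\mathbf T_1(y)-\frac{\sigma^4}{8}\nabla\Big(\frac12\|\nabla\log q\|^2+\Delta\log q\Big)(y).$$
Under moment conditions on the noise, they have accuracy $O(\sigma^4)$ and $O(\sigma^6)$ when $p$ has four and six derivatives, respectively.

The map $\mathbf T_1$ reads one derivative of $q$ at the observation, and $\mathbf T_2$ reads three. We say that a denoiser has *order $k$* if it sees only $Y$ and the derivatives of $q$ at $Y$ up to order $k$. This paper asks how accurate such a denoiser can be, whatever its form.

**Gaussian Noise.** Consider signals whose Fisher information of order $\beta$ is at most $L^2$, in the class defined in Section 3. For every fixed $k\ge1$, the minimax Hellinger error is
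$$(1+o(1))\,\frac L2\left(\frac{\sigma}{\sqrt{2\min(k,\beta)\log(1/\sigma)}}\right)^{\beta}.$$
Thus $\sigma^\beta$ can be improved by a logarithmic factor and no more. Higher-order scores affect the rate only when their order is much larger than $\log(1/\sigma)$.

**Other Noise Distributions.** The table gives the minimax rates, in Hellinger distance and in total variation, at the order and smoothness used by $\mathbf T_1$ and $\mathbf T_2$.

| Noise | $k=1,\ \beta=4$ | $k=3,\ \beta=6$ |
|---|---|---|
| Characteristic function has a zero | $\sigma^4$ | $\sigma^6$ |
| Gaussian | $\sigma^4/\log^2(1/\sigma)$ | $\sigma^6/\log^3(1/\sigma)$ |
| Isotropic Laplace | $\sigma^8$ | $0$ |

Both noise classes of [Lia25a] contain laws from the first row. A universal denoiser of finite order therefore cannot improve on $\sigma^4$ and $\sigma^6$ at these smoothness levels.

**The Resolution Limit.** Let $\varphi$ be the characteristic function of $Z$. For fixed $k$, each nonzero rate above has the form $(\sigma/\lambda)^\beta$, where $\lambda\geq 1$ is the smallest radius $\|\zeta\|$ at which
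$$\|\zeta\|^k\,|\varphi(\zeta)|\approx\sigma^{\min(k,\beta)}.\tag{1}$$
An oscillation of $p$ at frequency $\zeta/\sigma$ is damped in $q$. At a single point, its derivatives can then be imitated by a small change in slower oscillations, and this gives the lower bound.

For the upper bound, we use random displacements whose law is affine in the ratios $\partial^\gamma q/q$. They act linearly on $q$, so they can carry out a Fourier inversion as long as their probabilities stay nonnegative. This is possible up to the same frequency (1).

**On the Scope.** Our results are minimax statements, so the worst signal may depend on $\sigma$. The upper bounds use the noise law. They also hold for deterministic maps, but those maps are irregular, and we do not claim the same rates for gradients of convex functions.

**Notations.** Tensors carry the Frobenius norm $\|\cdot\|$ and the bilinear pairing $\langle\cdot,\cdot\rangle$. A convolution of two tensor fields of the same order includes this pairing. We write $a\wedge b=\min(a,b)$ and $\widehat f(\xi)=\int e^{-i\langle\xi,x\rangle}f(x)\,dx$. The total variation norm is $\|\cdot\|_1$. The Hellinger distance is $H(\mu,\nu)=(\int(\sqrt{d\mu}-\sqrt{d\nu})^2)^{1/2}$, so $H^2\le\|\mu-\nu\|_1\le2H$. Constants never depend on $\sigma$ or $p$.

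**Organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states a lower bound for general noise, and Section 5 gives the matching rates. Appendix A proves the theorems, using the lemmas of Appendix B.

## 2 Relations to the Literature

The closest works are [Lia25a] and its sequel [Lia25b]. The sequel treats Gaussian noise in one dimension. It builds maps of order $2K-1$ with error $O(\sigma^{2K+2})$, under smoothness assumptions that grow with $K$. The map $\mathbf T_1$ is also known as half-denoising [Hyv24, BB25]. These papers analyze particular maps. To our knowledge, the minimax error over all rules with the same information has not been determined. The transport-based denoisers of [GS24, JIS25] use global information about the signal law and lie outside our class.

The distinction between Gaussian and ordinary smooth noise comes from deconvolution [CH88, Fan91], as do spectral cutoffs and oscillating alternatives. Sharp constants for logarithmic deconvolution rates appear in [Efr97]. There the limitation is a finite sample. Here the derivatives are exact and $q$ determines $p$, so the limitation comes from reading $q$ at one point. Our lower bound uses the method of two fuzzy hypotheses [Tsy09], with the squared-cosine prior familiar from the van Trees inequality. The additional step is a shift of the prior that depends on the observed point.

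High-accuracy diffusion samplers [CCDR26, GCS26] query scores at many points and at lower noise levels, which a denoiser in our class cannot do. Our Lemma 2 shares with [CCDR26] the idea of combining randomization with integration of the score along a path. Displacements skewed by the score occur in the Barker proposal [LZ22], and the exponential weights in Lemma 2 resemble thinning in piecewise deterministic samplers [BFR19]. For large $k$ we smooth Eddington's deconvolution series [Edd13] using the operators of Szász [Sza50]. The removal of randomization is in the spirit of [DWW51].

## 3 Denoisers, Signal and Noise

### 3.1 Denoisers of Finite Order

**Definition 1.** A *denoiser of order $k\ge1$* is a Markov kernel that draws an output in $\mathbb R^d$ given
$$\big(Y,\ (\partial^\gamma q(Y))_{|\gamma|\le k}\big).$$
The kernel may depend on $\sigma$, the noise law and the signal class, but not on $p$. It is *deterministic* if the output is a Borel function of its input. We write $\mu_p$ for the law of the output.

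Besides $H$, we measure error through generalized moments. For an integer $r\ge0$, let
$$d_r(\mu,\nu)=\sup\Big\{\int m\,d(\mu-\nu):\ m\in C_c^\infty,\ \sup_x\|\nabla^jm(x)\|\le1\text{ for }0\le j\le r\Big\}.$$
Then $d_0$ is the total variation norm. For an orientation-preserving diffeomorphism $\mathbf T$ of $\mathbb R^d$,
$$d_0(\mathbf T\sharp q,p)=\int\big|q(y)-p(\mathbf T(y))\det\nabla\mathbf T(y)\big|\,dy .$$
Our lower bounds therefore apply to the integral of the Monge–Ampère residual studied in [Lia25a].

### 3.2 Assumptions on the Signal and Noise

**Assumption 1 (Signal).** Fix an integer $\beta\ge2$ and constants $L>0$ and $M\ge\sqrt2L$. The class $\mathcal P$ consists of the positive $C^\beta$ densities with
$$\|\nabla^jp\|\le Mp\quad(1\le j\le\beta),\qquad\int\frac{\|\nabla^\beta p\|^2}{p}\le L^2 .$$

The integral is the Fisher information of order $\beta$ [Bob24]. Every member of $\mathcal P$ is bounded and has $\beta$ bounded derivatives, so it meets the smoothness condition of [Lia25a].

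**Assumption 2 (Noise).** The noise is symmetric, has identity covariance, and satisfies $\mathbb Ee^{c\|Z\|}<\infty$ for some $c>0$. If $k>\beta$, it also has a density whose weak derivatives up to order $k-\beta$ are integrable against $e^{c\|z\|}$.

The last condition ensures that $q$ has $k$ derivatives. The function $\varphi(\zeta)=\mathbb E\cos\langle\zeta,Z\rangle$ is real, even and smooth, and
$$\varphi(\zeta)\ge1-\|\zeta\|^2/2.\tag{2}$$
With infima over denoisers of order $k$, the minimax errors are
$$\mathcal H_k(\sigma)=\inf\sup_{p\in\mathcal P}H(\mu_p,p),\qquad\mathcal D_{k,r}(\sigma)=\inf\sup_{p\in\mathcal P}d_r(\mu_p,p).$$
Assumptions 1 and 2 are in force throughout.

## 4 A Lower Bound for General Noise

**Theorem 1 (Resolution Limit).** Fix $\varepsilon\in(0,1/4)$. There are $C,\sigma_0>0$, depending only on $d,\beta,L,\varepsilon$, with the following property. Let $\sigma\le\sigma_0$, $k\ge1$, and $\zeta\in\mathbb R^d$ with $\lambda=\|\zeta\|\ge1$. Let $\lambda_0\in[\sigma,\lambda]$ satisfy $\varphi_0:=\min_{\|\omega\|\le\lambda_0}\varphi(\omega)>0$, and put
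$$\varrho=C^k\Big(\frac{\lambda_0}{\sigma}\Big)^{\beta}\Big(\frac{\lambda}{\lambda_0}\Big)^{k}\frac{|\varphi(\zeta)|}{\varphi_0}.$$
Then, for every $r\ge0$,
$$\mathcal H_k(\sigma)\ge\frac L2(1-2\varepsilon)(1-\varrho)\Big(\frac\sigma\lambda\Big)^{\beta},\qquad
\mathcal D_{k,r}(\sigma)\ge\frac L2(1-2\varepsilon)(1-\varrho)\Big(\frac\sigma\lambda\Big)^{\beta+r}.$$

Here $\zeta/\sigma$ is the frequency to be hidden, and $\lambda_0/\sigma$ bounds the frequencies that hide it. For fixed $k$, take $\lambda_0=\sigma$ if $k\le\beta$ and $\lambda_0=1$ otherwise. By (2), both choices give
$$\varrho\le2C^k\,\lambda^k\,|\varphi(\zeta)|\,\sigma^{-(k\wedge\beta)},\tag{3}$$
which is the origin of (1).

## 5 Optimal Denoising Rates

### 5.1 Gaussian Noise

**Theorem 2 (Gaussian Noise).** Let $Z\sim\mathcal N(0,I_d)$.

(i) For each fixed $k\ge1$, as $\sigma\to0$,
$$\mathcal H_k(\sigma)=(1+o(1))\,\frac L2\left(\frac{\sigma}{\sqrt{2(k\wedge\beta)\log(1/\sigma)}}\right)^{\beta}.$$

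(ii) Fix $r\ge0$. For all $\sigma\le\sigma_0$ and all $k\ge1$,
$$\mathcal H_k(\sigma)\asymp\left(\frac{\sigma}{\sqrt{k+\log(1/\sigma)}}\right)^{\beta},\qquad
\mathcal D_{k,r}(\sigma)\asymp\left(\frac{\sigma}{\sqrt{k+\log(1/\sigma)}}\right)^{\beta+r},$$
where $\sigma_0$ and the implied constants do not depend on $k$.

By (i), no fixed number of derivatives improves on the score alone by more than the asymptotic factor $\beta^{-\beta/2}$. By (ii), for $\delta>0$, an order $k\asymp\sigma^{-2\delta/\beta}$ is necessary and sufficient to reach Hellinger error $O(\sigma^{\beta+\delta})$. This limits every hierarchy of higher-order score denoisers on signals of fixed smoothness.

### 5.2 Noise with a Fourier Zero

**Theorem 3 (Vanishing Characteristic Function).** Suppose that $\varphi$ has a zero, and let $\lambda_Z=\min\{\|\zeta\|:\varphi(\zeta)=0\}$. For fixed $k\ge1$ and $r\ge0$, as $\sigma\to0$,
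$$\mathcal H_k(\sigma)=(1+o(1))\,\frac L2\Big(\frac{\sigma}{\lambda_Z}\Big)^{\beta},\qquad\mathcal D_{k,r}(\sigma)\asymp\sigma^{\beta+r}.$$

In this case higher-order scores do not even improve the constant. Uniform noise on $[-\sqrt3,\sqrt3]^d$ has $\lambda_Z=\pi/\sqrt3$.

For an example with the Gaussian fourth moments required by $\mathbf T_2$, take independent symmetric coordinates with
$$\mathbb P\big(Z_i^2=3\mp\sqrt6\big)=\frac{3\pm\sqrt6}{6}.$$
Then $\mathbb EZ_i^2=1$ and $\mathbb EZ_i^4=3$. The function $\varphi$ is negative at $\pi(3-\sqrt6)^{-1/2}e_1$, so it has a zero. Adding an independent standard Gaussian and dividing by $\sqrt2$ preserves these moments and the existence of a zero, and gives Assumption 2 for every $k$.

### 5.3 Ordinary Smooth Noise

**Definition 2.** The noise is *ordinary smooth of order $\alpha>0$* if it has a density and satisfies two conditions:

- The function $1/\varphi$ extends holomorphically to a tube $\{\|\operatorname{Im}\zeta\|<c\}$, where $|\partial^\gamma(1/\varphi)(\zeta)|\le C_\gamma(1+\|\zeta\|)^{\alpha-|\gamma|}$ for every $\gamma$.
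- For some unit vector $e$, we have $\varphi(te)=O(t^{-\alpha})$ as $t\to\infty$.

The variance-gamma laws $\varphi(\zeta)=(1+\|\zeta\|^2/\alpha)^{-\alpha/2}$ are examples. By Lemma 3(iii), they satisfy Assumption 2 for $k<\alpha+\beta$. The case $\alpha=2$ is isotropic Laplace noise.

**Theorem 4 (Ordinary Smooth Noise).** Let the noise be ordinary smooth of order $\alpha$. Fix $k\ge1$ and $r\ge0$.

(i) If $k<\alpha$, then as $\sigma\to0$,
$$\mathcal H_k(\sigma)\asymp\sigma^{\beta\left(1+\frac{k\wedge\beta}{\alpha-k}\right)},\qquad
\mathcal D_{k,r}(\sigma)\asymp\sigma^{(\beta+r)\left(1+\frac{k\wedge\beta}{\alpha-k}\right)}.$$

(ii) Suppose that $k>\alpha$, or that $k=\alpha$ and $1/\varphi$ is a polynomial. For every sufficiently small $\sigma$, some denoiser of order $k$ has $\mu_p=p$ for all $p\in\mathcal P$.

Each additional derivative now improves the exponent, until recovery becomes exact. For isotropic Laplace noise, the best Hellinger error from the score is of order $\sigma^{2\beta}$, while the score and its Jacobian yield an exact sample from $p$.

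One borderline case remains, namely $k=\alpha$ with $1/\varphi$ not a polynomial. The upper bound in (i) uses only the first condition of Definition 2, so the error there is smaller than every power of $\sigma$. We do not determine its exact size.

### 5.4 Deterministic Denoisers

**Proposition 5.** The minimax errors stated in Theorems 2–4 are unchanged if the infima are restricted to deterministic denoisers. In Theorem 4(ii), this means that the infimum is zero.

## References

- [BB25] E. Beyler and F. Bach. Optimal denoising in score-based generative models: the role of data regularity. arXiv:2503.12966.
- [BFR19] J. Bierkens, P. Fearnhead and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 2019.
- [Bob24] S. Bobkov. Fisher-type information involving higher order derivatives. Preprint, 2024.
- [CCDR26] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.
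- [CH88] R. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, 1988.
- [DWW51] A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 1951.
- [Edd13] A. Eddington. On a formula for correcting statistics for the effects of a known probable error of observation. *Mon. Not. R. Astron. Soc.*, 1913.
- [Efr97] S. Efromovich. Density estimation for the case of supersmooth measurement error. *J. Amer. Statist. Assoc.*, 1997.
- [Fan91] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 1991.
- [GCS26] K. Gatmiry, S. Chen and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708.
- [GS24] N. García Trillos and B. Sen. A new perspective on denoising based on optimal transport. *Inf. Inference*, 2024.
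- [Hyv24] A. Hyvärinen. A noise-corrected Langevin algorithm and sampling by half-denoising. arXiv:2410.05837.
- [JIS25] A. Jaffe, N. Ignatiadis and B. Sen. Constrained denoising, empirical Bayes, and optimal transport. Preprint, 2025.
- [Lia25a] T. Liang. Distributional shrinkage I: universal denoiser beyond Tweedie's formula. arXiv:2511.09500.
- [Lia25b] T. Liang. Distributional shrinkage II: higher-order scores encode Brenier map. arXiv:2512.09295.
- [LZ22] S. Livingstone and G. Zanella. The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *J. R. Stat. Soc. B*, 2022.
- [Sza50] O. Szász. Generalization of S. Bernstein's polynomials to the infinite interval. *J. Res. Nat. Bur. Standards*, 1950.
- [Tsy09] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Proofs of Theorems

### A.1 Proof for Section 4

**Proof of Theorem 1.** Choose orthonormal coordinates in which $\zeta=\lambda e_1$. Put
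$$\Lambda=\frac\lambda\sigma,\qquad\Omega=\frac{\lambda_0}\sigma,\qquad a=\sqrt2(1-2\varepsilon)L\Lambda^{-\beta},\qquad b=\varepsilon(L\wedge1)\Omega^{-\beta}.$$
Then $1\le\Omega\le\Lambda$. Choose $\sigma_0$ so that $a\le\varepsilon/4$, and fix a denoiser. We use a parameter $R\to\infty$, and $o(1)$ refers to this limit with everything else fixed.

*Step 1: a family of signals.* Let $p_0$ be the density proportional to $\exp(-\sqrt{1+\|x/R\|^2})$. It satisfies $\|\nabla^jp_0\|\le C_jR^{-j}p_0$, and $\log p_0$ is $R^{-1}$-Lipschitz. For a real trigonometric polynomial $t$ without constant term, set $\mathcal Lt=p_0\,(t-\int tp_0)$. Let $\mathcal Sf(y)=\mathbb Ef(y-\sigma Z)$.

The Riemann–Lebesgue lemma gives $\int tp_0\to0$. By Leibniz's rule and dominated convergence, for each $\gamma$ and uniformly on $\mathbb R^d$,
$$\frac{\partial^\gamma\mathcal Lt}{p_0}\to\partial^\gamma t,\qquad\frac{\partial^\gamma\mathcal S\mathcal Lt}{p_0}\to\partial^\gamma\mathcal St.\tag{4}$$

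Let $h=1/((k+1)\sqrt d)$ and $W=h\,(\{1,\dots,k+1\}\times\{0,\dots,k\}^{d-1})$. This grid lies in the unit ball and omits the origin. For $\theta\in\mathbb C^W$, define
$$t_\theta(x)=\operatorname{Re}\sum_{\omega\in W}\theta_\omega e^{i\Omega\langle\omega,x\rangle},\qquad t_*(x)=\cos(\Lambda x_1),\qquad p_\theta^\pm=p_0+b\mathcal Lt_\theta\pm a\mathcal Lt_*.$$
Suppose $\sum|\theta_\omega|\le1$. Then $\int p_\theta^\pm=1$ and $|p_\theta^\pm/p_0-1|\le5\varepsilon/4+o(1)$. From (4) and $\int p_0t_*^2\to1/2$, we get for $1\le j\le\beta$
$$\frac{\|\nabla^jp_\theta^\pm\|}{p_\theta^\pm}\le\frac{\varepsilon+\sqrt2(1-2\varepsilon)}{1-5\varepsilon/4}L+o(1),\qquad
\Big(\int\frac{\|\nabla^\beta p_\theta^\pm\|^2}{p_\theta^\pm}\Big)^{1/2}\le\frac{(1-\varepsilon)L}{\sqrt{1-5\varepsilon/4}}+o(1).$$
The main terms are strictly below $\sqrt2L$ and $L$. Hence, for large $R$, all these functions belong to $\mathcal P$ and are at most $2p_0$.

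*Step 2: imitating the fast oscillation at one point.* Put $q_0=\mathcal Sp_0$, $u_\theta=\mathcal S\mathcal Lt_\theta$ and $v=\mathcal S\mathcal Lt_*$. The noisy density is $q_\theta^\pm=q_0+bu_\theta\pm av$. Write $J_yf=(\partial^\gamma f(y))_{|\gamma|\le k}$. We claim that, for large $R$, there is a continuous $\tau:\mathbb R^d\to\mathbb C^W$ with
$$b\,J_yu_{\tau(y)}=a\,J_yv,\qquad\sup_y\|\tau(y)\|\le\frac ab\Big(\frac{C_1\lambda}{\lambda_0}\Big)^k\frac{|\varphi(\zeta)|}{\varphi_0}+o(1),\tag{5}$$
where $C_1$ depends only on $d$. The parameter $\tau(y)$ is held fixed when the derivatives are taken.

Let $w_1,\dots,w_{k+1}$ be the Lagrange weights for evaluation at $\Lambda/\Omega$ from the nodes $h,\dots,(k+1)h$. Thus $\sum_jw_j(\Omega jh)^n=\Lambda^n$ for $0\le n\le k$, and
$$\sum_j|w_j|\le\sum_j\frac{(\Lambda/\Omega)^k}{h^k(j-1)!\,(k+1-j)!}=\frac{1}{k!}\Big(\frac{2\lambda}{h\lambda_0}\Big)^k\le\Big(\frac{C_1\lambda}{\lambda_0}\Big)^k.$$
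Let $\tau^0(y)$ vanish away from the points $jhe_1$, and set
$$\tau^0(y)_{jhe_1}=\frac ab\,w_j\,\frac{\varphi(\zeta)}{\varphi(\lambda_0jhe_1)}\,e^{i(\Lambda-\Omega jh)y_1}.$$
The operator $\mathcal S$ multiplies $e^{i\langle\xi,x\rangle}$ by $\varphi(\sigma\xi)$. Therefore $bJ_y\mathcal St_{\tau^0(y)}=aJ_y\mathcal St_*$ exactly. By (4), $\tau^0$ solves the equation in (5) up to a residual $o(1)p_0(y)$, uniformly in $y$.

No nonzero polynomial of degree at most $k$ vanishes on $W$. Hence the real-linear map $\theta\mapsto J_y\mathcal St_\theta$ is onto. Changing $y$ only rotates the phases of the $\theta_\omega$, so this map has a right inverse bounded uniformly in $y$. By (4), the same holds for $\theta\mapsto J_yu_\theta/p_0(y)$, uniformly for large $R$. The minimum-norm correction of $\tau^0$ is thus continuous and uniformly $o(1)$. This proves (5).

*Step 3: the two signs give nearly the same input.* Draw the $N=2(k+1)^d$ real coordinates of $\theta$ independently from the density $N\cos^2(\pi Nt/2)$ on $[-1/N,1/N]$. Call the product density $\Pi$. It is even, and $\sum|\theta_\omega|\le1$ on its support. The partial derivatives of $\sqrt\Pi$ are orthogonal in $L^2$ and have norm $\pi N/2$. Consequently
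$$\int\big(\sqrt{\Pi(\vartheta-\tau)}-\sqrt{\Pi(\vartheta+\tau)}\big)^2d\vartheta\le\pi^2N^2\|\tau\|^2.\tag{6}$$

Under the sign $\pm$, draw $Y\sim q_\theta^\pm$ and put $\vartheta=\theta\pm\tau(Y)$. By (5), the input to the denoiser is
$$\big(Y,\ J_Y(q_0+bu_\vartheta)\big).$$
This is the same function of $(Y,\vartheta)$ under both signs. The pair $(Y,\vartheta)$ has density
$$\Pi(\vartheta\mp\tau(y))\,(q_0+bu_\vartheta)(y).$$
Wherever either density is positive, the common second factor is at most $2q_0(y)$.

Let $\bar\mu^\pm$ be the output laws averaged over $\theta$. By (6), data processing and (5),
$$H(\bar\mu^+,\bar\mu^-)\le\sqrt2\,\pi N\sup_y\|\tau(y)\|\le\frac{a\varrho}2+o(1),\tag{7}$$
provided the constant $C$ in $\varrho$ is large enough.

*Step 4: the two signs require different outputs.* The averaged signals are $\bar p^\pm=p_0\pm a\mathcal Lt_*$. Since $(\sqrt{1+x}-\sqrt{1-x})^2\ge x^2$, we have $H(\bar p^+,\bar p^-)\ge a/\sqrt2-o(1)$. Joint convexity of $H^2$ gives $H(\bar\mu^\pm,\bar p^\pm)\le\sup_pH(\mu_p,p)$. The triangle inequality and (7) now yield
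$$2\sup_pH(\mu_p,p)\ge\frac a{\sqrt2}(1-\varrho)-o(1).$$

For $d_r$, test against $\Lambda^{-r}t_*$. This is permitted by approximation with wide cutoffs. We have $\int t_*(\bar p^+-\bar p^-)=a+o(1)$, while (7) gives $|\int t_*\,d(\bar\mu^+-\bar\mu^-)|\le a\varrho+o(1)$. Hence
$$2\sup_pd_r(\mu_p,p)\ge a\Lambda^{-r}(1-\varrho)-o(1).$$
Letting $R\to\infty$ proves both bounds when $\varrho\le1$. They are trivial otherwise. ∎

### A.2 Proofs for Section 5

The upper bounds at fixed order come from Lemma 5, whose notation $A_0,A_\lambda,K_n,c_0$ we use here.

**Proof of Theorem 2(i).** Let $\ell=k\wedge\beta$ and $\lambda_\sigma=\sqrt{2\ell\log(1/\sigma)}$. For the lower bound, take $\lambda=(1+\varepsilon)\lambda_\sigma$ in Theorem 1. By (3), $\varrho\to0$.

For the upper bound, take $\lambda=\lambda_\sigma/(1+3\varepsilon)$ in Lemma 5. On the ball of radius $(1+\varepsilon)\lambda$, each derivative of $1/\varphi$ is bounded by a polynomial in $\lambda$ times $e^{(1+\varepsilon)^2\lambda^2/2}$. Lemma 3 gives
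$$K_n\le C_n\sigma^\ell e^{(1+2\varepsilon)^2\lambda^2/2}\to0\quad\text{for every }n.$$
Thus Lemma 5 applies. Letting $\varepsilon\to0$ in the two bounds proves the claim. ∎

**Proof of Theorem 2(ii).** *Lower bound.* In Theorem 1, take $\varepsilon=1/8$, $\lambda^2=C_2(k+\log(1/\sigma))$ and $\lambda_0=\lambda/2$. Then
$$\varrho=(2C)^k\Big(\frac{\lambda}{2\sigma}\Big)^\beta e^{-3\lambda^2/8}\le\frac12$$
for a large constant $C_2$ independent of $k$ and $\sigma$.

*Upper bound.* For $k\le\log(1/\sigma)$, the order-one denoiser from part (i) has the required errors by Lemma 5. Now let $k>\log(1/\sigma)$ and $n=\lfloor k/4\rfloor$. We may assume $n\ge\beta+r$. No constant below depends on $n$.

Fix a smooth $\chi_1:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $c_j=\chi_1(j/n)$ and define
$$V=\sum_{j\ge1}\frac{c_j}{j!}\Big(-\frac{\sigma^2}2\Big)^j\nabla\Delta^{j-1}q,\qquad\widetilde p=q+\nabla\cdot V,\qquad\Psi(u)=e^{-u}\sum_{j\ge0}c_j\frac{u^j}{j!}.$$
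The field $V$ uses at most $k-1$ derivatives. Let $\Lambda=\sqrt{2n}/\sigma$ and define $\psi$ by $\widehat\psi(z)=\Psi(n\langle z,z\rangle)$. Taking Fourier transforms shows that
$$\widetilde p(x)=\int\psi(w)\,p(x-w/\Lambda)\,dw.$$

We first bound $\psi$. Differentiating $\Psi$ replaces $(c_j)$ by its forward difference. The differences of order $l$ are at most $C_ln^{-l}$ in size and vanish for $j\ge2n$. Using $1\le e^{2-j/n}$ for $j<2n$, and $e^{-1/n}\le1-1/(2n)$, we obtain for complex $u$
$$|\Psi^{(l)}(u)|\le C_ln^{-l}\exp\Big(2+|u|-\operatorname{Re}u-\frac{|u|}{2n}\Big).$$
If $u=n\langle z,z\rangle$ with $\|\operatorname{Im}z\|\le n^{-1/2}$, then $|u|-\operatorname{Re}u\le2$ and $|u|/n\ge\|\operatorname{Re}z\|^2-1$. The functions $\widehat\psi(\cdot+iv)$ with $\|v\|\le n^{-1/2}$ are therefore bounded in Schwartz space, uniformly in $n$. Lemma 3(iii) gives, for $M\sigma\le\sqrt{2/d}$ and each fixed $l$,
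$$\int(1+\|w\|)^l\,e^{M\|w\|/\Lambda}\,|\psi(w)|\,dw\le C_l.\tag{8}$$

Since $\Psi(u)=1+O(u^{n+1})$ at zero, $\psi$ has integral one and vanishing moments of orders $1,\dots,2n+1$. Taylor's formula and (8) give $|\widetilde p-p|\le C\Lambda^{-\beta}p$. For a test function $m$ in the definition of $d_r$, the function $z\mapsto\int m(x)p(x-z)\,dx$ has derivatives of order $\beta+r$ bounded by $M$. Taylor's formula then gives $|\int m(\widetilde p-p)|\le C\Lambda^{-\beta-r}$.

It remains to produce a sample from $\widetilde p$. Let $g$ be $\Lambda^d\psi(\Lambda\,\cdot)$ minus the density of $\sigma Z$. Then $g$ is radial, $\int g=0$ and $\nabla\cdot V=g*p$. By (8), $\int\|z\|e^{M\|z\|}|g|\le C\sigma$. Moreover,
$$V(x)=-\int_0^1\!\!\int z\,g(z)\,p(x-tz)\,dz\,dt.$$
Indeed, both sides have Fourier transform $-i\xi\|\xi\|^{-2}\widehat g\,\widehat p$. This holds on the left because $V$ is a gradient, and on the right because $\widehat g$ is radial and vanishes at zero.

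It follows that $\|V\|+|\nabla\cdot V|\le C\sigma p\le2C\sigma q$. By Lemma 2(ii), $\widetilde p$ is the output density of a denoiser of order $k$. Finally, $H(\widetilde p,p)^2\le\int(\widetilde p-p)^2/p\le C\Lambda^{-2\beta}$. ∎

**Proof of Theorem 3.** By (2), $\lambda_Z\ge\sqrt2$. Apply Theorem 1 at a zero of norm $\lambda_Z$, with $\lambda_0=1$, so that $\varrho=0$. For the upper bound, apply Lemma 5 with $\ell=1$ and $\lambda=\lambda_Z/(1+2\varepsilon)$. The function $A_\lambda$ does not depend on $\sigma$, so $K_n=O(\sigma)$. Letting $\varepsilon\to0$ gives the sharp constant. ∎

**Proof of Theorem 4.** (i) Put $\lambda_\sigma=\sigma^{-(k\wedge\beta)/(\alpha-k)}$. In Theorem 1, take $\zeta=C_3\lambda_\sigma e$. By (3), $\varrho\le C'C_3^{k-\alpha}$, which is at most $1/2$ for large $C_3$.

In Lemma 5, take $\ell=k$ and $\lambda=c_3\lambda_\sigma$. Lemma 3 gives $K_n\le C_n\sigma^{k\wedge\beta}\lambda^{\alpha-k}=C_nc_3^{\alpha-k}$. For small $c_3$ we have $K_0\le c_0$, and the upper bound follows.

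(ii) First let $k>\alpha$. In (10), take $\ell=k$, replace $\chi(\zeta/\lambda)$ by $1$, and replace $\chi_0$ by $1-(1-e^{-\langle\zeta,\zeta\rangle})^k$. Both transforms vanish at zero and are holomorphic in a tube, because $(1-e^{-u})/u$ is entire. They satisfy Lemma 3(iii) with exponent $\alpha-k<0$. Their inverse transforms therefore have exponential moments.

Identity (11) now has $p$ on its right side. By Lemma 1, the quantity in (9) is $O(\sigma)$, with no truncation needed. Lemma 2(i) gives $\mu_p=p$.

If $1/\varphi$ is a polynomial of degree at most $k$, then $p=(1/\varphi)(-i\sigma\nabla)q$. This polynomial is even and equals one at zero. Hence $p=q+\nabla\cdot V$, where the components of $V$ are fixed real linear combinations of $\sigma^{|\gamma|+1}\partial^\gamma q$ with $1\le|\gamma|\le k-1$. Lemma 1 gives $\|V\|+|\nabla\cdot V|\le C\sigma q$, so Lemma 2(ii) applies. ∎

**Proof of Proposition 5.** The lower bounds already cover deterministic denoisers. Fix $\sigma$ and one of the denoisers constructed above. It suffices to approximate its output in total variation, uniformly over $\mathcal P$.

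By Lemma 2, it adds to $Y$ a displacement with law $\kappa_{F(Y)}$. Here $F=(\nabla q/q,(D_iq/q)_i)$ takes values in a compact convex subset of some $\mathbb R^N$, and $\kappa$ is affine in its index. Extend $\kappa$ to $\mathbb R^N$ by nearest-point projection. It is then Lipschitz in total variation. By Lemma 1(ii), the functions $F$ are uniformly equicontinuous as $p$ ranges over $\mathcal P$.

Fix an integer $n$. Tile $\mathbb R^d$ by congruent cubes, grouped into rows of $n$ consecutive cubes. Make the cubes so small that, on each row and for all $p$, every coordinate of $F$ varies by less than $n^{-2}$ and $\log q$ varies by less than $1/n$.

Number the cubes in each row by $i=0,\dots,n-1$. On cube $i$, round each coordinate of $F$ down to the grid $n^{-1}\mathbb Z+in^{-2}$. For each cube $Q$ and rounded value $f$, choose a Borel map $\Phi_{Q,f}$ that sends the uniform law $U_Q$ to $U_Q*\kappa_f$. The deterministic denoiser outputs $\Phi_{Q,f}(Y)$, where $Y\in Q$ and $f$ is the rounded value of $F(Y)$.

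The $n$ grids partition $n^{-2}\mathbb Z$, and each coordinate of $F$ meets at most one point of this set along a row. The rounded value is thus constant on all but at most $N$ cubes of each row. The exceptional cubes have total $q$-mass at most $eN/n$.

On any other cube, the conditional law of $Y$ is within $O(1/n)$ of $U_Q$, and $\kappa_{F(Y)}$ is within $O(1/n)$ of $\kappa_f$. Both denoisers then have conditional output law within $O(1/n)$ of $U_Q*\kappa_f$. Let $n\to\infty$. ∎

## B Supporting Lemmas

**Lemma 1 (Bounds on the Noisy Density).** Fix $k$. For small $\sigma$ and all $p\in\mathcal P$, the following hold.

(i) We have $q\ge p/2$, $\|\nabla q\|\le Mq$, and $\sigma^j\|\nabla^jq\|\le C\sigma^{j\wedge\beta}q$ for $1\le j\le k$.

(ii) For fixed $\sigma$, the functions $\nabla q/q$ are uniformly equicontinuous over $\mathcal P$. If $Z$ has a density, so are the functions $\partial^\gamma q/q$ with $|\gamma|\le k$.

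*Proof.* Assumption 1 gives $e^{-M\|z\|}\le p(y-z)/p(y)\le e^{M\|z\|}$. Hence $q\ge p\,\mathbb Ee^{-M\sigma\|Z\|}\ge p/2$. For $j\le\beta$, convolve the inequality $\|\nabla^jp\|\le Mp$. For $j>\beta$, place $\beta$ derivatives on $p$ and the rest on the density of $\sigma Z$. This gives $\|\nabla^jq\|\le C\sigma^{\beta-j}p$ and proves (i).

Since $\beta\ge2$, the functions $\nabla q/q$ are uniformly Lipschitz. If $Z$ has a density, write $\partial^\gamma q=\partial^{\gamma'}p*g$ with $|\gamma'|\le\beta$ and $\int e^{M\|z\|}|g|<\infty$. Then
$$|\partial^\gamma q(y+h)-\partial^\gamma q(y)|\le Cq(y)\int e^{M\|z\|}|g(z+h)-g(z)|\,dz.$$
As $h\to0$, the integral tends to zero and $q(y+h)/q(y)\to1$ uniformly. This proves (ii). ∎

**Lemma 2 (Sampling a Signed Correction).**

(i) Let $D_i$ be finitely many constant-coefficient differential operators of order at most $k$, with $|D_iq|\le q$ for all $p\in\mathcal P$. Let $B_i$ be signed measures of total mass zero, with
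$$\sum_i\int e^{M\|z\|}\,d|B_i|(z)\le\frac12.\tag{9}$$
Then some denoiser of order $k$ has output density $q+\sum_i(D_iq)*B_i$ for all $p\in\mathcal P$.

(ii) There is $c_*=c_*(d,M)>0$ with the following property. Suppose the components of $V$ are obtained from $q$ by constant-coefficient operators of order at most $k-1$, and $\|V\|+|\nabla\cdot V|\le c_*q$ for all $p\in\mathcal P$. Then some denoiser of order $k$ has output density $q+\nabla\cdot V$.

*Proof.* (i) Let $\nu$ be the sum of the measures $|B_i|$ and their reflections through zero. Put $c=\int e^{M\|z\|}d\nu\le1$. For $\|s\|\le M$ and $|t_i|\le1$, define
$$\kappa_{(s,t)}=(1-c)\delta_0+\Big(\nu+\sum_it_iB_i\Big)+\int\!\!\int_0^1\big(M\|z\|+\langle s,z\rangle\big)e^{M\|z\|(1-u)}\,\delta_{uz}\,du\,\nu(dz).$$
Each of the three terms is nonnegative. Since $\nu$ is symmetric, their masses are $1-c$, $\nu(\mathbb R^d)$ and $c-\nu(\mathbb R^d)$. Thus $\kappa_{(s,t)}$ is a probability measure.

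Add to $Y$ a draw from this measure, with $s=\nabla q(Y)/q(Y)$ and $t_i=D_iq(Y)/q(Y)$. The first two terms contribute $(1-c)q+q*\nu+\sum_i(D_iq)*B_i$ to the output density. At a point $x$, the third contributes
$$\int\!\!\int_0^1-\frac{d}{du}\Big[e^{M\|z\|(1-u)}q(x-uz)\Big]du\,\nu(dz)=c\,q(x)-(q*\nu)(x).$$
Adding these contributions proves (i).

(ii) Fix a smooth, compactly supported probability density $g$. Then
$$\nabla\cdot V=(\nabla\cdot V)*(\delta_0-g)+\sum_iV_i*\partial_ig.$$
The measures $\delta_0-g$ and $\partial_ig$ have mass zero. Apply (i) after dividing the operators by $c_*$ and multiplying the measures by $c_*$. ∎

**Lemma 3 (Fourier Multipliers).** Suppose $|\partial^\gamma\widehat A(\zeta)|\le K(1+\|\zeta\|)^{t-|\gamma|}$ for $|\gamma|\le n+d+1$. Put $I=\int(1+\|w\|)^n|A(w)|\,dw$. With $C=C(d,n,t)$, the following hold.

(i) If $t<0$, then $I\le CK$.

(ii) If $t>0$ and $\widehat A$ is supported in $\{\|\zeta\|\le2\lambda\}$ with $\lambda\ge1$, then $I\le CK\lambda^t$.

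(iii) Suppose $t<0$, $\widehat A$ is holomorphic near $\{\|\operatorname{Im}\zeta\|\le c\}$, and the hypothesis holds for every $\widehat A(\cdot+iv)$ with $\|v\|\le c$. Then (i) holds with the extra weight $e^{c\|w\|/\sqrt d}$.

*Proof.* Split $\widehat A$ by a smooth dyadic partition of unity. After integration by parts, the piece at frequency $2^j$, $j\ge0$, has inverse transform bounded by $CK2^{j(t+d)}(1+2^j\|w\|)^{-n-d-1}$. It contributes at most $CK2^{jt}$ to $I$. Summing gives (i) and (ii).

For (iii), test against $C_c^\infty$ functions and apply Cauchy's theorem. This shows that $\widehat A(\cdot+iv)$ is the transform of $e^{\langle v,w\rangle}A(w)$. Apply (i) with $v=\pm ce_1,\dots,\pm ce_d$ and add the bounds. ∎

For the last two lemmas, fix $\varepsilon\in(0,1/10)$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and even, equal to one on the unit ball, and supported in the ball of radius $1+\varepsilon$. Define $p_\Lambda$ by $\widehat{p_\Lambda}=\chi(\cdot/\Lambda)\,\widehat p$.

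**Lemma 4 (Error of a Spectral Cutoff).** Let $p\in\mathcal P$, and let $\widetilde p$ be a probability density with $\|\widetilde p-p_\Lambda\|_1\le\delta$. For large $\Lambda$,
$$H(\widetilde p,p)\le\Big(\frac L2+\frac C\Lambda\Big)\Lambda^{-\beta}+\sqrt\delta,\qquad d_r(\widetilde p,p)\le C\Lambda^{-\beta-r}+\delta.$$

*Proof.* Define $G_j$ by $\widehat G_j(\xi)=(1-\chi(\xi/\Lambda))(-i\xi)^{\otimes j}/\|\xi\|^{2j}$. Then $p-p_\Lambda=G_j*\nabla^jp$ in distributions. Lemma 3(i) and scaling give
$$\int(1+\Lambda\|z\|)^n\|G_j(z)\|\,dz\le C_n\Lambda^{-j}.$$
Take $j=\beta+r$ and move $r$ derivatives onto the test function. Since $\int\|\nabla^\beta p\|\le L$, the bound on $d_r$ follows.

For the Hellinger bound, let $G=G_\beta1_{\{\|z\|\le1\}}$, $f=\nabla^\beta p/\sqrt p$ and $u=(G*\nabla^\beta p)/\sqrt p$. Then $\|f\|_2\le L$ and
$$u(x)=\int\langle G(z),f(x-z)\rangle\sqrt{p(x-z)/p(x)}\,dz.$$
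On the support of $G$, the square root is $1+O(\|z\|)$. Also $\|\widehat G_\beta\|\le\Lambda^{-\beta}$ everywhere. Plancherel's theorem and Young's inequality give
$$\|u\|_2\le L\Big(\Lambda^{-\beta}+\int_{\|z\|>1}\|G_\beta\|+C\int\|z\|\,\|G_\beta\|\Big)\le L\Lambda^{-\beta}(1+C/\Lambda).$$
The pointwise bounds in Assumption 1 give $|u|\le C\Lambda^{-\beta}\sqrt p$. Thus $p'=p-\sqrt p\,u$ is positive, and $|\sqrt{p'}-\sqrt p|\le(1/2+C/\Lambda)|u|$. Finally,
$$\big\|\sqrt{\widetilde p}-\sqrt{p'}\big\|_2^2\le\|\widetilde p-p'\|_1\le\delta+L\int_{\|z\|>1}\|G_\beta\|\le\delta+C\Lambda^{-2\beta-2}.$$
The triangle inequality completes the proof. ∎

**Lemma 5 (Construction at Fixed Order).** Fix $1\le\ell\le k$ and put $\chi_0(\zeta)=\chi(2\zeta)$. Let $\lambda=\lambda(\sigma)\ge1$ grow at most polynomially in $1/\sigma$. Suppose $\varphi$ has no zero in $\{\|\zeta\|\le(1+\varepsilon)\lambda\}$, and define
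$$\widehat A_0(\zeta)=-i\chi_0(\zeta)\int_0^1\nabla\Big(\frac1\varphi\Big)(t\zeta)\,dt,\qquad
\widehat A_\lambda(\zeta)=(1-\chi_0(\zeta))\Big(\frac{\chi(\zeta/\lambda)}{\varphi(\zeta)}-1\Big)\frac{(-i\zeta)^{\otimes\ell}}{\langle\zeta,\zeta\rangle^\ell}.\tag{10}$$
Put $K_n=\sigma^{\ell\wedge\beta}\int(1+\|w\|)^n\|A_\lambda(w)\|\,dw$. There is $c_0>0$ with the following property. If $K_0\le c_0$ for small $\sigma$ and $K_n=O(1)$ for every $n$, then some denoiser of order $\ell$ satisfies
$$\sup_pH(\mu_p,p)\le\Big(\frac L2+o(1)\Big)\Big(\frac\sigma\lambda\Big)^\beta,\qquad\sup_pd_r(\mu_p,p)\le C\Big(\frac\sigma\lambda\Big)^{\beta+r}.$$

To estimate $K_n$ in applications, we split $\widehat A_\lambda$ at the minus sign in its second factor. Lemma 3(ii) applies to the compactly supported term, and Lemma 3(i) to the other term, which does not depend on $\lambda$.

*Proof.* Since $\varphi$ is even, $A_0$ and $A_\lambda$ are real and have integral zero. The field $A_0$ is a Schwartz function. Because $\chi(\zeta/\lambda)=1$ on the support of $\chi_0$,
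$$1+\langle i\zeta,\widehat A_0\rangle+\langle(i\zeta)^{\otimes\ell},\widehat A_\lambda\rangle=\frac{\chi(\zeta/\lambda)}{\varphi(\zeta)}.$$
Set $B_0=\sigma^{1-d}A_0(\cdot/\sigma)$, $B=\sigma^{\ell-d}A_\lambda(\cdot/\sigma)$ and $\Lambda=\lambda/\sigma$. Multiplying the last identity at $\zeta=\sigma\xi$ by $\widehat q(\xi)$ gives
$$q+\nabla q*B_0+\nabla^\ell q*B=p_\Lambda.\tag{11}$$

Restrict each of $B_0$ and $B$ to the unit ball, and subtract its average over that ball. Each new kernel has integral zero. Its $L^1$ distance from the old kernel is at most twice the $L^1$ mass of the old kernel outside the ball. By Lemma 1, the left side of (11) changes in $L^1$ by at most $C_n\sigma^n(\sigma+K_n)$, for every $n$.

Apply Lemma 2(i) to the components of the new kernels, normalizing the derivatives by the bounds in Lemma 1. The left side of (9) is at most $C(\sigma+K_0)$, which is below $1/2$ for small $c_0$ and $\sigma$. The output density is then within $O(\sigma^n)$ of $p_\Lambda$ in $L^1$, for every $n$. Since $\Lambda$ grows at most polynomially in $1/\sigma$, Lemma 4 gives both bounds. ∎
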